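# Global Optimization on Unknown Graphs: Row Queries Proportional to the Information Gain Match the Full-Graph Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) over the nodes of a graph relies on a spectral kernel, which is unknown when the graph must be acquired through edge queries. Existing guarantees identify an exactly low-rank graph and then recover a GP-UCB regret bound. We ask how many queries are needed to do as well as the Bayes-optimal policy that sees the entire graph. For smooth spectral filters and a bounded ratio of structured to node-specific variance, we prove that $\tilde O((1+\gamma_T)\,n/\zeta)$ rows suffice on an arbitrary weighted graph. Here $\gamma_T$ is the maximum information gain and $\zeta$ is the degree regularizer. The learner uses the same $T$ evaluations as its competitor and need not know $\gamma_T$. In the dense regime $\zeta\asymp n$, the budget is optimal up to logarithmic factors, even against adaptive queries of single entries. In particular, no decision-aware query rule saves more than a polylogarithmic factor over identifying a low-rank graph in the worst case.

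## 1 Introduction

A graph over molecules, proteins, or accounts tells an optimizer which expensive measurements are informative about which others. When the graph is itself costly to measure, two budgets are in play: function evaluations and structural queries. The basic question is how large the second must be before the missing edges stop mattering.

Hong et al. (2025) formulated this problem and proposed a global low-rank surrogate, a pin-then-uniform rule for querying rows, and a knowledge-gradient rule for querying pairs. Their experiments measure the gap to an optimizer with the full graph. Their analysis shows that $d+1$ rows identify a generic graph in a rank-$d$ class. Outside that class, their regret bound contains a geometry error that is not bounded in terms of the query budget. It also leaves open whether optimization needs fewer queries than identification.

We study both questions against the strongest competitor, the Bayes-optimal policy that knows the graph. Two obstacles arise. First, each kernel entry depends on the whole graph, so it cannot be queried. Second, an optimal policy may depend discontinuously on its observations, so a small kernel error can change its entire trajectory.

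We address the first obstacle by estimating the filtered adjacency row by row from a uniform sample. For the second, we pass the policy transformed observations that follow the prior it was designed for. This gives the two halves of pin-then-uniform separate roles: uniform rows provide a kernel to plan with, and rows of evaluated nodes provide the transformation.

Our contributions are the following.

- **Matching the full-graph optimum without low rank.** A row budget proportional to the information gain suffices (Theorem 1). For the top-$d$ spectral kernel with an eigengap, it is $\tilde O(dn/\zeta)$ at every horizon (Corollary 1).
- **A reduction for every policy.** Any policy designed for a known kernel can be run on an unknown graph with $\tilde O(n/\zeta)$ rows per evaluation and polynomial overhead (Theorem 2).
- **Limits of decision-aware acquisition.** On dense low-rank graphs, $\tilde\Omega(\gamma_T)$ rows or $\tilde\Omega(n\gamma_T)$ pairs are necessary, however they are chosen (Theorem 3). The factor $n/\zeta$ and a condition on the filter near zero are also necessary (Proposition 2).

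## 2 Related Work

**Bayesian Optimization on Graphs.** Spectral bandits assume a known graph (Valko et al., 2014), and local graph BO explores revealed neighborhoods (Wan et al., 2023). The closest work is Hong et al. (2025), from which we take the query model, the structured-plus-bulk kernel, and the idea of pinning. The information gain and its use to bound posterior variances come from Srinivas et al. (2010). These works do not compare with a Bayes-optimal policy.

**Sketching Kernels and Spectra.** When kernel entries can be queried, effective dimension governs sketch sizes for GP-UCB (Calandriello et al., 2019) and the query complexity of ridge regression (Fernández et al., 2019). We can query only the adjacency. Bhattacharjee et al. (2026) obtain eigenvectors with small Euclidean residual from sampled columns, whereas we need accuracy at every node. Braverman et al. (2022) use Chebyshev recurrences with sampled products to estimate spectral densities. We use the same kind of recurrence and prove row-wise bounds for it.

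**Estimated Priors and Adapted Couplings.** Wang et al. (2018) retain GP-UCB guarantees when the prior is estimated from independent draws. Simchowitz et al. (2021) bound the effect of prior misspecification through total variation. Coupling Gaussian processes through their Cholesky factors is standard in adapted optimal transport (Gunasingam and Wong, 2025), where the order of coordinates is fixed. We apply it to an order chosen by the policy, together with a logarithmic Cholesky perturbation bound of the kind studied by Edelman and Mascarenhas (1995).

## 3 Problem Statement

Let $A\in[0,1]^{n\times n}$ be an unknown symmetric adjacency matrix with zero diagonal and degree matrix $D$. For a regularizer $0<\zeta\le n$, usually of the order of the mean degree, set
$$W=(D+\zeta I)^{-1/2},\qquad N=WAW .$$
The regularized Laplacian is $I-N$. Write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\ell=\log n$. Every graph satisfies
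$$\|N\|\le1,\qquad 0\le N_{uv}\le 1/\zeta,\qquad \|N\|_{2,\infty}\le\zeta^{-1/2}.\tag{1}$$

A filter $h$ and scales $\sigma_s,\sigma_b>0$ define the objective and its kernel:
$$y=\Phi\theta+\sigma_bz,\qquad \Phi=\sigma_sh(N),\qquad K=\sigma_b^2I+\Phi\Phi^\top,$$
where $\theta$ and $z$ are independent standard Gaussian vectors. The information gain is
$$\gamma_T=\max_{|S|\le T}\tfrac12\log\det(K_{SS}/\sigma_b^2).$$

A *policy* adaptively evaluates $T\le n$ distinct nodes $v_1,\dots,v_T$ and observes $y$ exactly. Define
$$\mathrm{val}(\pi;K)=\mathbb E\max_{t\le T}y(v_t),\qquad \mathrm{OPT}_T(K)=\max_\pi\mathrm{val}(\pi;K).$$
Differences in value are differences in expected simple regret.

A *learner* knows the hyperparameters but not $A$. Between evaluations it may issue *row queries*, which return $A_{u,\cdot}$, and *pair queries*, which return $A_{uv}$. Once $A$ is fixed, a learner is a policy.

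**Assumption 1 (Smooth filter).** We have $h(0)=0$, and for some $H\ge1$, $\sup_{[-1,1]}|h^{(k)}|\le H^k(k!)^2$ for all $k\ge0$.

After rescaling, this includes analytic filters that vanish at zero, as well as standard smooth cutoffs.

**Assumption 2 (Variance scale).** The learner knows a number $\nu$ and which of the following holds.

- (a) $\nu\ge\sigma_s/\sqrt\zeta$.
- (b) For known $\tau,g>0$ with $\tau+g<1$, the filter vanishes on $[-1,\tau+g]$ and $\nu\ge\sigma_s\max\{\|P\|_{2,\infty},n^{-1/2}\}$. Here $P$ is the spectral projector of $N$ onto eigenvalues above $\tau$.

Case (a) places no condition on the graph. Case (b) allows the much larger $\sigma_s$ that suits sparse graphs with delocalized leading modes. Put
$$\sigma^2=\sigma_b^2+\nu^2,\qquad \kappa=\sigma/\sigma_b .$$
In both cases $\|\Phi\|_{2,\infty}\le H\nu$, so $\mathbb E\|y\|_\infty^2\le C\sigma^2\ell$.

Constants $c,C$ depend only on the filter parameters, and $\tilde O$ also hides an absolute power of $\ell$. We assume $n$ exceeds a constant, since otherwise the graph can be read in full.

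## 4 Methodology

The method builds a kernel sketch from uniform rows (Section 4.1), runs a policy through the sketch (Section 4.2), and chooses the sketch size from the data (Section 4.3). Section 4.4 states the guarantees.

### 4.1 Kernel Sketches from Uniform Rows

**Proposition 1 (Sketch).** Let $1\le M\le n$ and $0<\eta\le1/4$. Under Assumptions 1 and 2, there is a polynomial-time procedure that, with probability at least $1-n^{-10}$, reads at most $C(n/\zeta)\kappa^2M\eta^{-2}\ell^{25}$ uniformly sampled rows and defines matrices $\Psi$, $K'=\sigma_b^2I+\Psi\Psi^\top$, and $\hat K\succeq\sigma_b^2I$ with the following properties.

1. $\|\Psi-\Phi\|_{2,\infty}\le\eta\sigma_b/\sqrt M$.
2. $\hat K$ is known, and $(1-\eta)K'_{SS}\preceq\hat K_{SS}\preceq(1+\eta)K'_{SS}$ whenever $|S|\le M+1$.
3. Row $v$ of $\Psi$ is known once row $v$ of $A$ is revealed.

We call this an $(M,\eta)$-sketch. The proof is in Appendix A. Over $M$ evaluations, the intermediate kernel $K'$ is statistically close to $K$, but it need only be known on revealed nodes. The kernel $\hat K$ is known everywhere, but it is close only in the spectral sense of property 2.

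### 4.2 Bayesian Optimization on the Sketch

Let $\pi$ be a policy designed for $\hat K$. The *relayed policy* $\pi^{\mathrm{rel}}$ repeats three steps.

1. Evaluate the node requested by $\pi$ and reveal its row.
2. For the ordered list $S$ of evaluated nodes, compute the lower Cholesky factors $L_S$ of $K'_{SS}$ and $\hat L_S$ of $\hat K_{SS}$.
3. Report $\hat y_S=\hat L_SL_S^{-1}y_S$ to $\pi$.

Cholesky factors are nested, so earlier reports never change. Under $K'$, the reports have exactly the law that $\pi$ expects, and they stay close to the true values (Lemma B.2).

### 4.3 Adaptive Structure Acquisition

Given an accuracy $\varepsilon$, set $\eta=c\varepsilon^2/\ell$. For $M=1,2,4,\dots$ with $M\le c\varepsilon T/\sqrt\ell$, do the following.

1. Build a fresh $(M,\eta)$-sketch.
2. Without evaluating anything, choose a set $S$ of $M$ nodes greedily by largest conditional variance under $\hat K$.
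3. Accept $M$ if every node outside $S$ has conditional variance at most $\sigma_b^2+C_1\eta\sigma^2$ given $S$. The constant $C_1$ is fixed in Appendix B(D).

At the first accepted $M$, evaluate $S$ and then the $T-M$ other nodes with the largest posterior means under $\hat K$. If no $M$ is accepted, build a sketch with $M=T$ as in Theorem 2 and relay an optimal policy for it.

### 4.4 Theoretical Guarantees

**Theorem 1 (Matching the full-graph optimum).** Under Assumptions 1 and 2, for every $T\le n$ and $\varepsilon\in(0,1)$, the learner of Section 4.3 makes $T$ evaluations and achieves
$$\mathbb E\max_{t\le T}y(v_t)\ \ge\ \mathrm{OPT}_T(K)-\varepsilon\sigma .$$
With probability at least $1-n^{-9}$, its number of row queries is
$$\tilde O\!\left(\frac n\zeta\cdot\frac{\kappa^2(1+\gamma_T)}{\varepsilon^6}\right).$$

**Theorem 2 (Transfer of arbitrary policies).** Under the same assumptions, a $(T,c\varepsilon\ell^{-3/2})$-sketch has the following properties with probability at least $1-n^{-10}$. It reads $\tilde O((n/\zeta)\kappa^2T\varepsilon^{-2})$ rows, and simultaneously for all policies $\pi$,
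$$|\mathrm{val}(\pi^{\mathrm{rel}};K)-\mathrm{val}(\pi;\hat K)|\le\varepsilon\sigma,\qquad |\mathrm{OPT}_T(\hat K)-\mathrm{OPT}_T(K)|\le\varepsilon\sigma .$$

The proofs are in Appendix B. Everything runs in polynomial time except planning for the known kernel $\hat K$, and Theorem 2 allows any planner to be substituted. When $T\ge C(1+\gamma_T)\ell^{3/2}\varepsilon^{-3}$, some $M$ is accepted with high probability and no planning is needed.

**The full-graph spectral reference.** The resolvent kernel of Hong et al. (2025) gives an eigenvalue $x$ of $N$ the weight
$$f_\beta(x)=\frac{\max(x,0)}{(\beta+1)(\beta+1-x)},\qquad\beta>0 .$$

**Corollary 1.** Let $K=\sigma_b^2I+\sigma_s^2\sum_{i\le d}f_\beta(\lambda_i)u_iu_i^\top$, where $(\lambda_i,u_i)$ are the eigenpairs of $N$ in decreasing order. Suppose $\lambda_{d+1}\le\tau$, $\lambda_d\ge\tau+2g$, and $\max_vK_{vv}-\sigma_b^2\le v_{\max}$, for known $\tau,g,v_{\max}>0$. Then for every $T$,
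$$\tilde O\bigl((n/\zeta)\,d\,(1+v_{\max}/\sigma_b^2)\,\varepsilon^{-6}\bigr)$$
rows suffice to come within $\varepsilon(\sigma_b^2+v_{\max})^{1/2}$ of $\mathrm{OPT}_T(K)$.

*Proof.* Take $h$ proportional to $\sqrt{f_\beta}$ times a smooth step rising on $[\tau+g,\tau+2g]$. The retained weights are bounded below and $\|P\|_{2,\infty}^2\ge d/n$, so case (b) holds with $\nu^2=Cv_{\max}$. Also $\gamma_T\le\frac d2\log(1+Tv_{\max}/\sigma_b^2)$. This is $O(d\ell)$ unless the stated budget already exceeds $n$. $\square$

The adjacency may have full rank, and nothing is assumed about its remaining eigenvectors.

**When fewer queries cannot suffice.** The next bound allows any adaptive mixture of the two query types.

**Theorem 3 (Lower bound for rows and pairs).** Let $4d$ divide $n$, $d\ge\ell^{10}$, and $Cd\le T\le n^{1/3}$. Let $\zeta=n/4$ and $\sigma_b\in[1/\ell,1]$. Let $h(x)=x$ or $h=\sqrt{f_\beta}$. There are a scale $\sigma_s$ and a family of $\zeta$-regular unweighted graphs of rank $2d+2$, with prior variances $O(1)$ and $\gamma_T\le Cd\ell$, such that the following holds. Every learner using at most $d/\ell^3$ rows and $Q$ pairs has, on some graph of the family,
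$$\mathrm{OPT}_T(K)-\mathbb E\max_ty(v_t)\ \ge\ \sqrt{2\log n}-\sqrt{2\log\Bigl(\sqrt n+\frac{2Q\ell^3}d\Bigr)}-C\Bigl(\sigma_b\sqrt\ell+\frac{\log\ell}{\sqrt\ell}\Bigr).$$
For $h(x)=x$, the scale is $\sigma_s^2=8\zeta$.

Take $\sigma_b=1/\ell$. If $Q\le nd/\ell^{C}$, the gap is at least $\ell^{-1/2}$. If $Q\le n^{1-a}d$ for a fixed $a>0$, the gap is a constant fraction of the optimal value. For $h(x)=x$, Assumption 2(a) holds with $\nu=\sqrt8$, so Theorem 1 achieves a gap below $\ell^{-1/2}$ with $\tilde O(d)$ rows, hence with $\tilde O(nd)$ pairs. At inverse-polylogarithmic accuracy, the worst-case dense budgets are therefore $\tilde\Theta(\gamma_T)$ rows and $\tilde\Theta(n\gamma_T)$ pairs throughout this range.

After dividing $A$ and $\zeta$ by $d$, which leaves $K$ unchanged, the family lies in the surrogate class $\mathcal C_{4d}$ of Hong et al. Its members are identified by $nd/4$ pairs. Thus, in their model and with their kernel, no pair rule improves on identification by more than a polylogarithmic factor at this accuracy.

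**Proposition 2 (Hidden subgraphs).** Let $\zeta\le n/2$ be a positive integer, $\sigma_s^2=\zeta$, $\sigma_b=1$, and $T=2$. There is $c>0$, depending only on $h$, such that the following hold.

1. Suppose $h(x)^2+h(-x)^2\asymp x^a$ on $[0,1]$, with $1\le a\le2$. A learner that is within $c$ of $\mathrm{OPT}_2$ on all graphs using $R$ rows and $Q$ pairs has $R+Q/n+2\ge c\,n\zeta^{2/a-2}$.
2. Suppose $h$ is as in Assumption 2(b) and $h(1/2)\ne0$. A learner that uses only $R$ rows and is within $c$ of $\mathrm{OPT}_2$ on all graphs admitting $\nu=1$ has $R+2\ge cn/\zeta$.

Part 1 with $a=2$ and part 2 show that the factor $n/\zeta$ is needed in both cases of Assumption 2. Part 1 with $a=1$ shows that the untruncated weight $f_\beta$ can require a constant fraction of the graph. Both lower bounds are proved in Appendix C.

## 5 Conclusion

For smooth spectral priors, the information gain controls how much of a graph must be seen to match the best policy that sees all of it. Uniform rows and pinning achieve this budget, and in the dense regime no query rule improves it by more than logarithmic factors in the worst case.

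The guarantees are in expectation under a correctly specified prior with known hyperparameters. We have not optimized the powers of $\varepsilon$ and $\ell$, and we report no experiments. The factors $n/\zeta$ and $\gamma_T$ are each necessary, but whether their product is necessary for sparse graphs remains open.

## Appendix A: Estimation of the Geometry

We prove Proposition 1. If its budget is at least $n$, read the graph and take $\Psi=\Phi$ and $\hat K=K$. Otherwise put
$$\delta=\frac\eta{\kappa\sqrt M},\qquad\alpha=\frac{c\delta}\ell,\qquad m=\lceil C\ell^3\rceil,\qquad p=\frac{Cm^6\ell}{\zeta\alpha^2}.$$
Then $\zeta\ge1$, $\alpha\ge1/n$, and $p\le1$. A *sampling matrix* $\Gamma$ is diagonal, with independent entries equal to $1/p$ with probability $p$ and to $0$ otherwise. We query the rows in its support.

We use three published results.

**Matrix Bernstein** (Tropp, 2012). Let $Z_u$ be independent centered matrices with dimensions at most $n$. Suppose $\|Z_u\|\le B_0$, and that $\sum\mathbb EZ_uZ_u^\top$ and $\sum\mathbb EZ_u^\top Z_u$ have norm at most $V$. Then $\|\sum Z_u\|\le C(\sqrt{V\ell}+B_0\ell)$ with probability at least $1-n^{-30}$.

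**Jackson's theorem** (Cheney, 1966). For $m\ge2k$, every $q\in C^k[-1,1]$ is uniformly within $(\pi/m)^k\sup|q^{(k)}|$ of a polynomial of degree at most $m$.

**Restricted isometry** (Brugiapaglia et al., 2021, Theorem 1.1). Let $x_1,\dots,x_r$ be independent copies of $x\in\mathbb R^n$ with $\|x\|_\infty\le B_0$. Let $\mathcal T\subseteq\{w:\|w\|_1\le\sqrt s\}$, $0<t<c$, and $r\ge CB_0^2st^{-2}\log(en)\log^2(sB_0^2/t)$. With probability at least $1-2\exp(-t^2r/(sB_0^2))$,
$$\sup_{w\in\mathcal T}\Bigl|\frac1r\sum_i\langle w,x_i\rangle^2-\mathbb E\langle w,x\rangle^2\Bigr|\le Ct\Bigl(1+\sup_{w\in\mathcal T}\mathbb E\langle w,x\rangle^2\Bigr).$$

**Sampled filtering.** Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Define
$$[Y]=\max_{0\le k\le m}\|\mathsf T_k(N)Y\|_{2,\infty},\qquad\|Y\|_\star=\|Y\|+\sqrt\zeta\,[Y].$$
Then $\|Y\|_{2,\infty}\le[Y]\le\|Y\|$. Since $N$ commutes with $\mathsf T_k(N)$, (1) gives $[N]\le\zeta^{-1/2}$.

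Call $Y$ *available with coefficient $\chi$* if $Y=W(\chi A+G)W$, where the learner knows the scalar $\chi$ and the matrix $G$. For example, $N$ is available with coefficient $1$.

**Lemma A.1.** Suppose $\sup|q^{(k)}|\le C(C\ell)^k(k!)^2$ for all $k$, and let $Y$ be available with coefficient $\chi$. From $m$ fresh sampling matrices one obtains a matrix $F_q(Y)$, available with coefficient $q(0)\chi$, such that with probability at least $1-n^{-15}$,
$$F_q(Y)=q(N)Y+Z,\qquad[Z]\le\alpha[Y],\qquad\|Z\|\le\alpha\|Y\|_\star .$$

*Proof.* Apply Jackson's theorem with $k=\lceil10\ell\rceil$ and adjust the constant term. This gives $b=\sum_{k\le m}b_k\mathsf T_k$ with $b(0)=q(0)$, $|b-q|\le Cn^{-10}$, and $|b_k|\le C$. Define
$$X_0=Y,\quad X_1=N\Gamma_0X_0,\quad X_{k+1}=2N\Gamma_kX_k-X_{k-1},\quad F_q(Y)=\sum_kb_kX_k .$$

If $X=W(\chi'A+G)W$, then
$$N\Gamma X=W\bigl(A\,(W\Gamma W)(\chi'A+G)\bigr)W .$$
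The inner matrix uses only $G$ and the rows, columns, and degrees of sampled nodes, so it is known. Thus $X_k$ is available with coefficient $\mathsf T_k(0)\chi$, which proves the claim about availability.

Next let $B=a(N)N$, where $a$ is a polynomial of degree at most $2m$ bounded by $1$ on $[-1,1]$. By (1), $\|B\|\le1$ and $\|B\|_{2,\infty}\le\zeta^{-1/2}$. Write $a(x)=a(0)+xa_1(x)$. Markov's polynomial inequality gives $|a_1|\le4m^2$. Hence the entries of $B=a(0)N+Na_1(N)N$ are at most $5m^2/\zeta$ in absolute value.

For fixed $X$, apply Bernstein to $\sum_u(\Gamma_{uu}-1)B_{\cdot u}X_{u\cdot}$ and to each of its rows.

- For a row, $V\le\|X\|_{2,\infty}^2/(p\zeta)$ and $B_0\le5m^2\|X\|_{2,\infty}/(p\zeta)$.
- For the matrix, $V\le p^{-1}\max\{\|X\|_{2,\infty}^2,\|X\|^2/\zeta\}$ and $B_0\le\|X\|_{2,\infty}/(p\sqrt\zeta)$.

Since $p\zeta\ge m^4\ell$, with $\omega=C\sqrt{\ell/(p\zeta)}$ we obtain
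$$\|B(\Gamma-I)X\|_{2,\infty}\le\omega\|X\|_{2,\infty},\qquad\|B(\Gamma-I)X\|\le\omega\bigl(\|X\|+\sqrt\zeta\|X\|_{2,\infty}\bigr).\tag2$$

Solving the recurrence for $E_k=X_k-\mathsf T_k(N)Y$ gives
$$E_k=\sum_{i<k}c_i\,\mathsf U_{k-1-i}(N)\,N(\Gamma_i-I)X_i,\qquad c_0=1,\quad c_i=2\ (i\ge1).$$
Here $X_i$ is independent of $\Gamma_i$, and $|\mathsf U_{k-1-i}|\le m$. By a union bound, (2) holds for all pairs $(\Gamma_i,X_i)$ and all $a=\mathsf T_j\mathsf U_{k-1-i}/m$ with $j\le m$.

Suppose $[E_i]\le[Y]$ and $\|E_i\|\le\|Y\|_\star$ for $i<k$. Then $\|X_i\|_{2,\infty}\le2[Y]$ and $\|X_i\|+\sqrt\zeta\|X_i\|_{2,\infty}\le3\|Y\|_\star$. Therefore
$$[E_k]\le4m^2\omega[Y],\qquad\|E_k\|\le6m^2\omega\|Y\|_\star .$$
The choice of $p$ gives $m^3\omega\le c\alpha$. This closes the induction and bounds $\sum b_kE_k$ by half of each claimed error. The remaining term $(b-q)(N)Y$ has operator norm at most $Cn^{-10}\sqrt n\,[Y]\le\alpha[Y]/2$. $\square$

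**Degrees.** Use one more sampling matrix to estimate the degrees by $A\Gamma\mathbf 1$, and form $\hat W$ from these estimates. Bernstein bounds the error at $v$ by $C(\sqrt{D_{vv}\ell/p}+\ell/p)\le c\alpha(D_{vv}+\zeta)$. Hence $\hat W=(I+\Delta)W$ with $\Delta$ diagonal and $\|\Delta\|\le\alpha$. For every $G$,
$$\|\hat WG\hat W-WGW\|_{2,\infty}\le3\alpha\|WGW\|_{2,\infty}.\tag3$$

**Case (a).** The function $q(x)=h(x)/x=\int_0^1h'(tx)\,dt$ satisfies the hypothesis of Lemma A.1. So we obtain a known $G$ with
$$\|h'(0)N+WGW-h(N)\|_{2,\infty}\le\alpha\zeta^{-1/2}.$$
Since $|h(x)-h'(0)x|\le2H^2x^2$, (1) shows that the entries of $h(N)-h'(0)N$ lie in $[-2H^2/\zeta,2H^2/\zeta]$. Let $\operatorname{clip}$ project each entry onto this interval, and set
$$\Psi=\sigma_s\bigl(h'(0)\hat WA\hat W+\operatorname{clip}(\hat WG\hat W)\bigr).$$
Clipping cannot increase the error in any entry. By (3), $\|\Psi-\Phi\|_{2,\infty}\le C\alpha\nu\le\delta\sigma$, which is property 1. Revealing row $v$ of $A$ reveals both row $v$ and column $v$ of $\Psi$, which gives property 3.

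The entries of $\Psi$ are at most $C\sigma/\sqrt\zeta$ in absolute value. Reveal the rows of fresh independent uniform nodes $u_1,\dots,u_r$, and put
$$\hat K=\sigma_b^2I+\frac nr\sum_i\Psi_{\cdot u_i}\Psi_{\cdot u_i}^\top .$$
Let $\mathcal T$ be the set of vectors $w$ with at most $M+1$ nonzero entries and $w^\top K'w\le1$. These satisfy $\|w\|_1\le\sqrt{M+1}/\sigma_b$. Apply restricted isometry to $x=\sqrt n\,\Psi_{\cdot u}$, with $t=c\eta$ and $sB_0^2=C(n/\zeta)\kappa^2(M+1)$. For $r=\lceil C(n/\zeta)\kappa^2M\eta^{-2}\ell^3\rceil$, it gives $|w^\top(\hat K-K')w|\le\eta$ on $\mathcal T$ with probability at least $1-n^{-15}$. Property 2 follows by homogeneity.

**Case (b).** One application of Lemma A.1 gives row error $\alpha\zeta^{-1/2}$, which may be far larger than $\mu=\|P\|_{2,\infty}$. We remove the excess by filtering repeatedly. Note that $\mu\le1/(\tau\sqrt\zeta)$, because $P\preceq N^2/\tau^2$.

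Let $J=\lceil\log_2n\rceil+1$. For $j<J$, let $q_j$ rise from $0$ to $1$ on $[\tau+(j-1)g/J,\ \tau+jg/J]$, and let $q_J=h$. Use rescaled copies of the normalized integral of $e^{-1/(x(1-x))}$, whose $k$-th derivative is at most $C^k(k!)^2$. Then every $q_j$, and also $q_1(x)/x$, satisfies the hypothesis of Lemma A.1. Moreover $q_{j+1}q_j=q_{j+1}$ and $q_j(N)=Pq_j(N)$. The second identity gives $[q_j(N)Y]\le\mu\|Y\|$ for every $Y$.

Set $Y_1=F_{q_1/x}(N)$ and $Y_{j+1}=F_{q_{j+1}}(Y_j)$. These matrices are available with coefficient $0$, and
$$Y_{j+1}-q_{j+1}(N)=q_{j+1}(N)\bigl(Y_j-q_j(N)\bigr)+Z_{j+1},\tag4$$
with $Z_{j+1}$ as in the lemma. We claim that
$$\|Y_j-q_j(N)\|\le7j\alpha/\tau\le1,\qquad[Y_j]\le4\mu+2^{-j}\zeta^{-1/2}.$$
The lemma gives this for $j=1$. If it holds for $j$, then $\|Y_j\|\le2$ and $\|Y_j\|_\star\le7/\tau$. The first bound for $j+1$ follows from (4). The second follows from $[Y_{j+1}]\le2\mu+\alpha[Y_j]$.

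Taking row norms in (4) at the last step,
$$\|Y_J-h(N)\|_{2,\infty}\le7J\alpha\mu/\tau+\alpha(4\mu+1/n).$$
Write $Y_J=WGW$ and set $\Psi=\sigma_s\hat WG\hat W$. By (3), $\|\Psi-\Phi\|_{2,\infty}\le CJ\alpha\nu\le\delta\sigma$. The matrix $\Psi$ is fully known, so we take $\hat K=K'$.

**Query count.** There are at most $Jm+1$ sampling matrices. By a Chernoff bound, each has support of size at most $2np$ with probability at least $1-n^{-15}$. Together with the $r$ additional rows, this is at most $C(n/\zeta)\delta^{-2}\ell^{25}$. The failure probabilities sum to at most $n^{-10}$. $\square$

## Appendix B: Derivations for the Methodology

**(A) Small changes of the features.**

**Lemma B.1.** Let $K=\sigma_b^2I+\Phi\Phi^\top$ and $K'=\sigma_b^2I+\Psi\Psi^\top$, for any two feature matrices of the same shape. Suppose both kernels have diagonal at most $s^2$, and $\|\Phi-\Psi\|_{2,\infty}\le\delta$. Then every policy satisfies
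$$|\mathrm{val}(\pi;K)-\mathrm{val}(\pi;K')|\le Cs\ell\sqrt T\,\delta/\sigma_b .$$

*Proof.* Given $\theta$ and the past, each new observation is Gaussian with variance $\sigma_b^2$. By the chain rule, the Kullback–Leibler divergence between the transcript laws satisfies
$$\mathrm{KL}\le\frac T{2\sigma_b^2}\,\mathbb E\|(\Phi-\Psi)\theta\|_\infty^2\le\frac{CT\delta^2\ell}{\sigma_b^2}.$$
Let $p,p'$ be the transcript densities, and let $Z$ be the largest observation. Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$ give
$$|\mathbb EZ-\mathbb E'Z|^2\le2\,\mathrm{KL}\cdot(\mathbb EZ^2+\mathbb E'Z^2).$$
Both second moments are at most $Cs^2\ell$. $\square$

**(B) Relaying a policy.**

**Lemma B.2.** Let $K'$ and $\hat K$ be positive definite, with $\max_vK'_{vv}\le s^2$. Suppose $(1-\eta)K'_{SS}\preceq\hat K_{SS}\preceq(1+\eta)K'_{SS}$ for all $|S|\le T+1$, where $\eta\le1/2$. Then every policy satisfies
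$$|\mathrm{val}(\pi^{\mathrm{rel}};K')-\mathrm{val}(\pi;\hat K)|\le C\eta s\ell^{3/2}.$$

*Proof.* We first show that every ordered list $S$ of length $k\le T+1$ satisfies
$$\|L_S^{-1}\hat L_S-I\|\le C\eta\ell.\tag5$$
The matrix $L_S^{-1}\hat L_S$ is the Cholesky factor of $I+E$ for some $E$ with $\|E\|\le\eta$. Let $R(t)$ be the Cholesky factor of $I+tE$. Differentiating $RR^\top=I+tE$ shows that $R^{-1}\dot R$ is the strictly lower part of $R^{-1}ER^{-\top}$ plus half its diagonal.

By recursive bisection, the strictly lower part of a $k\times k$ matrix is a sum of $\lceil\log_2k\rceil$ matrices, each made of submatrices on disjoint rows and columns. Each of these has norm at most that of the original matrix. Thus
$$\|\dot R\|\le\sqrt{1+\eta}\,\bigl(\tfrac12+\lceil\log_2k\rceil\bigr)\frac\eta{1-\eta},$$
and integration gives (5).

Now let $y\sim\mathcal N(0,K')$, and let $\xi=L_S^{-1}y_S$ along the evaluated sequence. Adaptive selection does not change the Gaussian conditioning formulas. So each $\xi_t$ is standard normal given the past and $v_t$. The reports $\hat y_S=\hat L_S\xi$ therefore have exactly the law of a run of $\pi$ under $\hat K$.

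Fix any node $v$. Let $K'_{t-1}$ be the conditional covariance given the first $t-1$ nodes, and set
$$a_t(v)=K'_{t-1}(v,v_t)\big/\sqrt{K'_{t-1}(v_t,v_t)} .$$
Define $\hat a_t(v)$ in the same way from $\hat K$. Both are determined before $\xi_t$ is observed, so
$$M_v=\sum_{t\le T}\bigl(a_t(v)-\hat a_t(v)\bigr)\xi_t$$
is a martingale sum.

Append $v$ to the final list if it is absent. The coefficients $a_t(v)$ and $\hat a_t(v)$ are entries in row $v$ of the two Cholesky factors of that list. By (5), on every trajectory,
$$\sum_t\bigl(a_t(v)-\hat a_t(v)\bigr)^2\le(C\eta s\ell)^2 .$$
Hence $\mathbb Ee^{uM_v}\le e^{u^2(C\eta s\ell)^2/2}$ for all real $u$, and $\mathbb E\max_v|M_v|\le C\eta s\ell^{3/2}$. At every evaluated node, $M_v=y(v)-\hat y(v)$. This proves the lemma. $\square$

**(C) Proof of Theorem 2.** Condition on a successful sketch, which is independent of $y$. Property 3 makes relaying implementable. By property 1 and Lemma B.1, the value of every policy differs between $K$ and $K'$ by at most $C\eta\sigma\ell$. Property 2 and Lemma B.2 then give the first inequality.

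Lemma B.2 also gives $\mathrm{OPT}_T(K')\ge\mathrm{OPT}_T(\hat K)-C\eta\sigma\ell^{3/2}$. Its hypothesis holds with the kernels exchanged and $\eta$ doubled, which gives the reverse comparison. Taking $\eta=c\varepsilon\ell^{-3/2}$ completes the proof. $\square$

**(D) Proof of Theorem 1.** All sketches succeed except with probability at most $n^{-9}$, independently of $y$. If $\varepsilon<n^{-1/2}$, every sketch reads the whole graph and none fails. Otherwise, failure costs at most $C\sigma\sqrt\ell\,n^{-9}\le\varepsilon\sigma/4$ in value. We condition on the sketches and assume they succeed.

*Every $M\ge\gamma_T/\eta$ that is tried is accepted.* Let $\sigma_b^2+u^2$ be the largest conditional variance outside the greedy set $S$. Conditional variances decrease as nodes are added, so every greedy pivot is at least this large. Since $\hat K_{vv}\le C\sigma^2$,
$$\log\det(\hat K_{SS}/\sigma_b^2)\ge M\log(1+u^2/\sigma_b^2)\ge\frac{Mu^2}{C\sigma^2}.$$
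For an upper bound, use $\Psi\Psi^\top\preceq2\Phi\Phi^\top+2(\Psi-\Phi)(\Psi-\Phi)^\top$, together with
$$\log\det(I+2X+2Y)\le2\log\det(I+X)+2\operatorname{tr}Y\qquad(X,Y\succeq0).$$
Properties 1 and 2 give $\log\det(\hat K_{SS}/\sigma_b^2)\le4\gamma_T+2\eta^2+M\eta$. Hence $u^2\le C\sigma^2(\gamma_T/M+\eta)$. Take $C_1$ to be twice this constant.

*Query count.* The values of $M$ that are tried sum to $O(1+\gamma_T/\eta)$. Their sketches use $\tilde O((n/\zeta)\kappa^2(1+\gamma_T)\eta^{-3})$ rows, as required.

If none is accepted, then $T\le C(1+\gamma_T)\ell^{3/2}\varepsilon^{-3}$. Theorem 2 with accuracy $\varepsilon/4$ then gives the claimed value within the claimed budget, including the $T$ pinned rows. It remains to bound the loss when some $M$ is accepted.

*Prediction error.* Let $f=\Phi\theta$. For $v\notin S$, write the $\hat K$-posterior mean as $\hat f(v)=b^\top y$, with $b$ supported on $S$. Put $w=e_v-b$. Acceptance and property 2 give $w^\top K'w\le\sigma_b^2+C\eta\sigma^2$, that is,
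$$\|\Psi^\top w\|^2+\sigma_b^2\|b\|^2\le C\eta\sigma^2 .$$
By property 1,
$$\|(\Phi-\Psi)^\top w\|\le\|w\|_1\,\eta\sigma_b/\sqrt M\le\eta\sigma_b(1+\|b\|).$$
So under the true model, $f(v)-\hat f(v)$ is centered Gaussian with variance $\|\Phi^\top w\|^2+\sigma_b^2\|b\|^2\le C\eta\sigma^2$. The error $e=\max_{v\notin S}|f(v)-\hat f(v)|$ therefore satisfies $\mathbb Ee\le C\sigma\sqrt{\eta\ell}\le\varepsilon\sigma/8$.

*Comparison with the optimum.* Give the competitor $f$ and the evaluations on $S$ for free, followed by $\min(T,n-M)$ further evaluations. Its optimal value is at least $\mathrm{OPT}_T(K)$. The remaining values are independent, with laws $\mathcal N(f(v),\sigma_b^2)$.

With $k$ evaluations left, it is optimal to take the $k$ largest means, whatever the incumbent value. Indeed, by induction the optimal continuation after the first evaluation does not depend on its outcome. So a fixed set is optimal, and the best fixed set has the largest means.

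Keep a uniformly random subset of $T-M$ of the competitor's further nodes. Its best node is lost with probability at most $M/T$. This costs at most $2(M/T)\mathbb E\|y\|_\infty\le\varepsilon\sigma/4$. Taking the $T-M$ largest means is at least as good.

Finally, the sorted values of $f$ on the learner's $T-M$ nodes are at least these largest means minus $2e$. Given $f$ and $y_S$, the bulk variables outside $S$ are independent and identically distributed. Coupling them by rank shows that the further loss is at most $2\mathbb Ee\le\varepsilon\sigma/4$. The total loss is at most $\varepsilon\sigma$. $\square$

## Appendix C: Lower Bounds for Row and Pair Queries

**Proof of Theorem 3.**

*The graphs.* Let $m=n/4$, and let $X\in\{\pm1\}^{m\times d}$ be uniformly random. There are $2m$ *candidates* $(i,a)$, with $i\le m$ and $a=\pm1$. There are also $m/d$ copies of each *attribute* $(j,b)$, with $j\le d$ and $b=\pm1$. Join $(i,a)$ to the copies of $(j,b)$ exactly when $abX_{ij}=1$. The graph is $m$-regular, so $N=A/(2m)$.

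The class $\mathcal C_{4d}$ consists of matrices $\Pi B\Pi^\top$, where $B\in[0,1]^{4d\times4d}$ is symmetric and the rows of $\Pi$ are nonnegative with sum at most one. To represent $A/d$, use communities $(j,b)$ and $(j,b)'$, with $B$ linking each such pair by weight one. Give each attribute its pure membership. Give candidate $(i,a)$ the uniform membership on the communities $(j,aX_{ij})'$.

Let $\Sigma=(X^\top X/m)^{1/2}$ and $k_0=\lfloor(T-1)/2\rfloor$. Call $X$ *good* if $\|\Sigma-I\|\le C\sqrt{d/m}$ and its first $k_0$ rows have least singular value at least $\sqrt{k_0}/2$. The singular values of a random $k\times d$ sign matrix lie within $C\sqrt d$ of $\sqrt k$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). So $X$ is good with probability at least $1-4e^{-d}$. The family consists of the graphs with good $X$.

*The prior.* Define two $n\times d$ matrices. The matrix $U_1$ has row $aX_{i\cdot}\Sigma^{-1}/\sqrt{2m}$ at candidate $(i,a)$. The matrix $U_2$ has row $b\sqrt{d/(2m)}\,e_j^\top$ at each copy of $(j,b)$. All other rows are zero. Together their columns are orthonormal, and
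$$N=N_0+\lambda(U_1\Sigma U_2^\top+U_2\Sigma U_1^\top),\qquad\lambda=\frac1{2\sqrt d}.$$
Here $N_0$ has rank two and eigenvalues $\pm1/2$, with eigenvectors that are constant on each side.

Choose $\sigma_s^2=4m/\bigl(d\,(h(\lambda)^2+h(-\lambda)^2)\bigr)$, which equals $8\zeta$ for $h(x)=x$. In law,
$$y=y_0+\frac{\sigma_s}{\sqrt2}\sum_\pm(U_1\pm U_2)\,h(\pm\lambda\Sigma)\,\theta_\pm+\sigma_bz,$$
with independent standard Gaussian vectors $\theta_\pm\in\mathbb R^d$. The independent vector $y_0$ equals $Y_1$ on candidates and $Y_2$ on attributes. The pair $(Y_1,Y_2)$ is centered Gaussian with variances at most one, and its law does not depend on $X$. All prior variances are $O(1)$ and the rank is $2d+2$, so $\gamma_T\le Cd\ell$.

Replace $\Sigma$ by $I$, both in $U_1$ and in the filter. This gives the *ideal model*
$$y(i,a)=Y_1+a\frac{\langle X_{i\cdot},\theta\rangle}{\sqrt d}+\sigma_bz_{(i,a)},\qquad y(u)=Y_2+b\theta'_j+\sigma_bz_u\quad\text{for a copy $u$ of $(j,b)$}.$$
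Each of $\theta,\theta'$ is standard Gaussian, and the pair is independent of $X$.

For good $X$, the replacement changes each feature row by at most $C\sqrt{d/m}$. By Lemma B.1, it changes every policy's value by at most $C\ell^2n^{-1/6}$. In the ideal model, $\mathbb E\|y\|_\infty\le C\sqrt\ell$ for every $X$. Averaging over all $X$ instead of good $X$ therefore changes values by at most $Ce^{-d}\sqrt\ell$. Both errors are $O(\ell^{-1/2})$, so it suffices to prove the gap on average in the ideal model.

*The full-graph policy.* Evaluate $(i,+1)$ and $(i,-1)$ for all $i\le k_0$, and estimate $\theta$ by least squares from the half-differences. For good $X$, the error has covariance at most $\sigma_b^2I$. Then evaluate the candidate with the best prediction, if it is not yet evaluated. The value is at least
$$\mathbb E\max_i\langle X_{i\cdot},\theta\rangle/\sqrt d-C\sigma_b\sqrt\ell .$$

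We compare this maximum with a Gaussian one by the Lindeberg method (Chatterjee, 2005). The function $F(x)=\ell^{-3/2}\log\sum_i\exp(\ell^{3/2}x_i)$ is within $\ell^{-1/2}$ of $\max_ix_i$. Its third derivative in a direction $u$ is at most $8\ell^3\|u\|_\infty^3$ in absolute value.

Replace the columns of $X$ one at a time by standard Gaussian vectors. The first two moments agree, so each replacement changes $\mathbb EF(X\theta/\sqrt d)$ by at most $C\ell^{9/2}d^{-3/2}$. The total change is at most $C\ell^{-1/2}$, since $d\ge\ell^{10}$.

After the replacement, the maximum is $\rho=\|\theta\|/\sqrt d$ times an independent maximum of $m$ standard normals. We have $\mathbb E|\rho-1|\le Cd^{-1/2}$. The standard expansion of the Gaussian maximum shows that the full-graph value is at least
$$\sqrt{2\log n}-C\log\ell/\sqrt\ell-C\sigma_b\sqrt\ell.\tag6$$

*The learner.* Condition on all Gaussian variables and on the learner's randomness. Only $X$ remains random. A candidate–attribute pair reveals one entry of $X$, and other pairs reveal nothing. The row of an attribute reveals one column of $X$, and evaluating an attribute reveals nothing.

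Let $k=\lfloor d/\ell^3\rfloor$. *Open* index $i$ as soon as a candidate $(i,\pm1)$ is evaluated, has its row queried, or the two candidates together have been in $k$ candidate–attribute queries. At that moment, reveal all of $X_{i\cdot}$ for free. The number of opened indices is at most
$$T+k+Q/k\le M:=\sqrt n+2Q\ell^3/d .$$
We may assume $M\le n$, since the theorem is otherwise trivial.

Let $S_i$ be the sum of $X_{ij}\theta_j/\sqrt d$ over the entries revealed before $i$ is opened. There are at most $2k$ such entries, and each is a fresh uniform sign when revealed. So $S_i$ is sub-Gaussian with variance proxy $2k\|\theta\|_\infty^2/d$. Averaging over $\theta$,
$$\mathbb E\max_i|S_i|\le C\ell\sqrt{k/d}\le C\ell^{-1/2}.$$

At each opening, the rest of the sum is conditionally sub-Gaussian with variance proxy $\rho^2$. Let $Z_1$ be the largest absolute value of these remainders, or zero if there are none. Put $x_0=\sqrt{2\log(2M)}\ge\sqrt\ell$. Integrating the bound $\Pr(Z_1>\rho t\mid\theta)\le2Me^{-t^2/2}$ gives
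$$\mathbb E(Z_1-x_0)_+\le1/x_0+x_0\,\mathbb E|\rho-1|\le C\ell^{-1/2}.$$

For the attributes, put $Z_2=|Y_2-Y_1|+\|\theta'\|_\infty$. Its mean is at most $\sqrt{2\ell/3}+3$, and its variance is $O(1)$ by the Gaussian Poincaré inequality. The inequality $(u-t)_+\le u^2/(4t)$ then gives $\mathbb E(Z_2-x_0)_+\le C\ell^{-1/2}$.

Every evaluated value is at most
$$Y_1+\sigma_b\|z\|_\infty+\max_i|S_i|+x_0+(Z_1-x_0)_++(Z_2-x_0)_+ .$$
Hence the learner's value is at most $\sqrt{2\log M}+C\ell^{-1/2}+C\sigma_b\sqrt\ell$. Subtracting this from (6) proves the theorem. $\square$

**Proof of Proposition 2.** For part 1, place a star with $k=\lceil\zeta^{2-2/a}\rceil$ leaves uniformly at random, and leave all other nodes isolated. The nonzero eigenvalues of $N$ are $\pm\lambda$, where
$$\lambda^2=\frac k{(k+\zeta)(1+\zeta)}\asymp\zeta^{-2/a}.$$
The center has structured variance $s^2=\zeta\,(h(\lambda)^2+h(-\lambda)^2)/2\asymp1$, and no node has more. Evaluating the center and an isolated node has value $\sqrt{(2+s^2)/(2\pi)}$. On the empty graph, every learner has value $1/\sqrt\pi$.

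Couple the learner's runs on the two graphs through the same $z$ and the same internal randomness. They agree unless the run on the empty graph evaluates or row-queries a star node, or pair-queries a star edge. This has probability
$$q\le(R+2)\frac{k+1}n+\frac{Qk}{\binom n2}.$$
In both runs, the evaluated values have bounded second moments. Indeed, the structured part has rank at most two and bounded variance, and each newly observed bulk variable is standard normal. By Cauchy–Schwarz, the learner's average value on the star is at most $1/\sqrt\pi+C\sqrt q$. Near-optimality forces $q\ge c$, which proves part 1.

For part 2, plant a clique on $\zeta+1$ nodes instead. Its only positive eigenvalue is $1/2$, and $\sigma_s\|P\|_{2,\infty}\le1$. Each clique node has structured variance $\zeta h(1/2)^2/(\zeta+1)\asymp1$. The same coupling applies, with $q\le(R+2)(\zeta+1)/n$. $\square$
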